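\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{summary}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{The $r$-Round Zero-Error Information Complexity of a Boolean Function\\ Can Converge Almost as Slowly as $1/r$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Round-preserving compression turns a protocol into a prior-free scheme whose rate is its information cost. Approaching the information complexity of a function may, however, take an unbounded number of rounds. Here we determine the worst-case exponent with which the cost of allowing only $r$ rounds decays. For every $\epsilon>0$ we construct a total Boolean function $f$ and a prior $\mu$ supported inside $f^{-1}(1)$, both independent of $r$, whose $r$-round zero-error information complexity exceeds its limit by $\Omega(r^{-1-\epsilon})$. For AND, the gap is known to be $\Theta(r^{-2})$. An upper bound of $O(\log r/r)$ for every fixed function and prior shows that our exponent is optimal. The same loss is suffered, on inputs drawn from $\mu$, by $r$-round prior-free protocols that compute many copies of $f$ with vanishing error.

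\section{Introduction}
\subsection{Motivation and Prior Work}
\subsubsection{Compression of interactive protocols}

\paragraph{Information and amortized communication}
The information cost of a protocol measures what its transcript teaches each player about the other's input. Braverman and Rao \cite{BR} identified it with the communication per copy needed to simulate many copies of the protocol. Braverman \cite{Bra} proved a version for worst-case inputs.

\paragraph{Round preservation}
Padda and Touchette \cite{PT} showed that many copies of a $j$-round protocol $\pi$ can be simulated without a prior in $j+1$ rounds, at rate $IC_t(\pi)$, where $t$ is the joint type of the inputs. Desruisseaux, Ducharme, Padda and Touchette \cite{DDPT} extended this to quantum protocols with classical inputs. Compression therefore needs almost no interaction of its own. What remains is to understand how much interaction the optimal rate needs.

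\subsubsection{The price of a round limit}
For a function $f$ and a prior $\mu$, let $IC_\mu(f)$ be the infimum of the information costs of zero-error protocols for $f$. Let $IC^r_\mu(f)$ be the same infimum over $r$-round protocols. Ma and Ishwar \cite{MI} described such limits by alternating convexification, and left the rate of convergence open. Braverman, Garg, Pankratov and Weinstein \cite{BGPW} found that the rate for the two-bit AND function is $\Theta(r^{-2})$. Braverman and Schneider proved a general bound.

\begin{summary}[Theorem 3.20 of \cite{BS}]
If the truth table of $f$ has $N$ entries, then $(N/\alpha)^{O(N)}$ rounds suffice to come within $\alpha$ of $IC_\mu(f)$.
\end{summary}

They asked for the worst-case rate \cite[Open Problem 1.2]{BS}. We know of no published function that converges more slowly than AND. One-shot compression theorems, including the recent one of Gao, Yao and Zhou \cite{GYZ}, lose multiplicative factors and so do not control this additive gap.

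\subsection{Summary of Results}
We show that the worst-case exponent, over fixed Boolean functions and fixed priors, is exactly $1$. The main work is the lower bound. Because the input alphabets are fixed, the players' beliefs move in a space of fixed dimension, and we have to force an unbounded amount of useful interaction inside that space.

\subsubsection{Techniques}
\paragraph{Targets for martingales}
When the inputs are independent, the two posteriors form a martingale in which one side moves at a time. This is a bi-martingale in the sense of Aumann and Hart \cite{AH}, and a similar view underlies \cite{MI,BGPW}. We build a set that such a martingale can reach, but which it can approach only by changing speaker many times.

\paragraph{Spot checks}
Our basic gadget is a cycle of forced moves, each of which stops the martingale with probability $1/K$. It is a long version of the four-point configuration of \cite{AH,Tar}, and we control it with separately convex functions, as in \cite{MP}. On each lap the players must reach a given target, shrunk by $K^{-1/2}$. Their displacements add up like a random walk, so about $K$ laps fit into the same bounded coordinates. The chance of stopping acts as a spot check on each lap. This multiplies the number of rounds by nearly $K$, while the tolerated mean square error falls by little more than a factor $K$. A constant number of iterations brings the exponent close to $1$.

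\paragraph{From many targets to one function}
The resulting targets depend on $K$ and involve fine lattices. Further gadgets make the martingale choose $K$ and verify membership in the lattices by itself, which leaves a single finite target. We then express the distance to that target as excess information, for a conjunction of point--line incidence tests.

\subsubsection{Results}
\begin{summary}[Informal summary of Theorem~\ref{thm:main}]
For every $\epsilon>0$ there are a total Boolean function $f$ and a prior $\mu$ supported inside $f^{-1}(1)$ such that, with zero error, $IC^r_\mu(f)-IC_\mu(f)=\Omega(r^{-1-\epsilon})$.
\end{summary}

Theorem~\ref{thm:upper} is a short complementary bound of $O(\log r/r)$ for each fixed $f$ and $\mu$. Corollary~\ref{cor:amortized} transfers the lower bound to prior-free protocols for many copies, with the cost measured under $\mu$.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:gadgets} describes three gadgets. Section~\ref{sec:multiply} contains the main recursion. Section~\ref{sec:finite} produces the finite target, and Section~\ref{sec:function} the Boolean function.

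\section{Notation and Preliminaries}\label{sec:prelim}
\subsection{Interactive protocols and information cost}
Protocols are finite and may use private and public coins. A round is one message. The transcript $\Pi$ includes the public coins and determines the output.

\begin{definition}[Information complexity]
The information cost of $\pi$ on $(X,Y)\sim\mu$ is
\[IC_\mu(\pi)=I(\Pi;X|Y)+I(\Pi;Y|X).\]
$IC_\mu(f)$ is its infimum over protocols that always output $f(x,y)$, on all inputs, including those outside the support of $\mu$. $IC^r_\mu(f)$ is the infimum over such protocols with at most $r$ rounds.
\end{definition}

\subsection{Moves and processes}
We work with points $z=(a,b)$ of a Euclidean space, where Alice owns the coordinates of $a$ and Bob those of $b$. Norms and distances are maximum norms. The symbols $O(\cdot)$ and $\lesssim$ hide constants that may depend on the fixed data of a construction, such as its dimension, its polynomials, and a bound on the region in which points move. They never depend on $r$ or on the scale $s$ introduced below.

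\begin{definition}[Moves]
A \emph{move} replaces one player's vector by a finitely supported random vector with the same mean. A point \emph{leads into} a set $S$ if some bounded sequence of moves from it reaches $S$, almost surely after finitely many moves.
\end{definition}

\begin{definition}[Processes]
A \emph{process} is a bounded continuous martingale $Z_t=(a_t,b_t)$ with an almost surely finite end time, together with an adapted choice of speaker, such that only the speaker's vector varies. The speaker changes finitely often, and each change is a \emph{switch}.
\end{definition}

A finite sequence of moves becomes a process if each move is replaced by a continuous martingale on the simplex of its outcomes, ending at a vertex. The part of a process between two stopping times, conditioned on the past, is again a process. We write
\[\gap_S(r)=\inf\E\dist(Z_{\rm end},S)^2,\]
where the infimum is over processes from the origin with at most $r$ switches, confined to a fixed bounded region. Our bounds hold for every such region.

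A function is \emph{bi-affine} or \emph{bi-convex} if it is affine or convex in each of $a$ and $b$ separately. Along a process, the former are martingales and the latter are submartingales. Absolute values of bi-affine functions are bi-convex. So are products $\psi(a)\varphi(b)$ of nonnegative convex functions, and maxima of bi-convex functions. If $\Gamma$ is bi-convex, Lipschitz on bounded sets and zero on $S$, it follows that
\begin{equation}\label{eq:F}
\Gamma(Z_t)\lesssim\sqrt{F_t},\qquad\text{where }F_t=\E[\dist(Z_{\rm end},S)^2\mid\text{past at time }t].
\end{equation}

\begin{definition}[Elementary sets]
A set is \emph{elementary} if it is a finite union of images of cubes $[-1,1]^N$ under polynomial maps with rational coefficients.
\end{definition}

\subsection{A concentration inequality}
If both players hold nearly equal copies of a vector, then neither copy can move far.

\begin{lemma}\label{lem:copy}
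Let $\kappa,\theta$ be affine functions of $a$ and $\kappa',\theta'$ affine functions of $b$, with $\kappa,\kappa'$ scalar. Suppose that between stopping times $\tau\le\tau'$ we have $\kappa,\kappa'\ge1/8$ and $|\theta/\kappa-\theta'/\kappa'|\le\eta$. Condition on the past at $\tau$ and reweight probabilities by $(\kappa\kappa')_{\tau'}/(\kappa\kappa')_\tau$. Then the probability that $\theta/\kappa$ or $\theta'/\kappa'$ moves a distance $\lambda\eta$ is $O(2^{-\lambda/2})$, with a constant depending only on the dimension.
\end{lemma}
\begin{proof}
Let $X,Y$ be corresponding entries of the two ratios. The product of $\kappa\kappa'$ with each of $1,X,Y,XY$ is bi-affine. So the reweighted measure is a probability measure under which $X,Y,XY$ are martingales. The increments of $X$ and $Y$ are thus orthogonal. From any stopping time, the mean square increment of either is at most that of $X-Y$, hence at most $4\eta^2$. Each further displacement by $4\eta$ therefore has conditional probability at most $1/4$.
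\end{proof}

\section{Wheels, Loops and Gates}\label{sec:gadgets}
\subsection{Wheels}
Fix $K\ge2$. A \emph{wheel} has scalar coordinates $m_1,\dots,m_{14}$, with indices modulo $14$. Alice owns the odd ones. \emph{Line} $t$ consists of the points
\[m_t=1,\qquad m_{t-1}=u,\qquad m_{t+1}=1-u\qquad(u\ge0),\]
with all other coordinates zero. Only one player's vector varies along it. The point $u=1$ is \emph{corner} $t$, the point $u=0$ is corner $t+1$, and the point $u=K$ is the \emph{tip} of the line. One move takes corner $t$ to the tip with probability $1/K$, and to corner $t+1$ otherwise.

Let $\Psi_0$ be the maximum of
\[\Big|\sum_{i\text{ odd}}m_i-1\Big|,\quad\Big|\sum_{i\text{ even}}m_i-1\Big|,\quad|m_im_j|\ \ (i-j\text{ odd},\ i-j\ne\pm1),\quad(-m_{t-1})_+(m_t)_+\ \ (\text{all }t).\]
It is bi-convex and vanishes on all lines.

\begin{lemma}\label{lem:wheel}
Let $\zeta$ be small and $\gamma=C\sqrt\zeta$, for a suitable absolute constant $C$. Every point with $\Psi_0\le\zeta$ is within $\gamma$ of a line.

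Suppose that a process satisfying $\Psi_0\le\zeta$ is within $\gamma$ of corner $t$. Let \emph{step} $t$ last until it comes within $\gamma$ of corner $t+1$ (it \emph{advances}), or $m_{t-2}=1/8$ (it \emph{retreats}), or the process stops. Then:
\begin{itemize}
\item Throughout the step, the process is within $\gamma$ of line $t$ or of the part $u\le1/4$ of line $t-1$;
\item It retreats with probability $O(\gamma)$;
\item The coordinate $m_{t-1}$ reaches $K-1$ during the step with probability $O(1/K)$.
\end{itemize}
\end{lemma}
\begin{proof}
Each player has a coordinate of value at least $1/8$. These must be adjacent, say $m_t$ and $m_{t+1}$. All coordinates other than $m_{t-1},\dots,m_{t+2}$ are then $O(\zeta)$, and $|m_{t-1}m_{t+2}|\le\zeta$. If $|m_{t+2}|\le\sqrt\zeta$, the point is near line $t$, since $m_{t-1}\ge-8\zeta$. Otherwise it is near line $t+1$.

Only consecutive lines come close to each other, and a point within $\gamma$ of both is within $\gamma$ of their common corner. The first item follows by continuity. During the step, $m_{t-2}+\gamma$ and $m_{t-1}+\gamma$ are therefore nonnegative martingales, starting at most at $2\gamma$ and $1+2\gamma$. Doob's inequality gives the other two items.
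\end{proof}

\subsection{Loops}
Let $\mathcal R$ be an elementary set of pairs of vectors in a fixed cube. The \emph{loop} for $\mathcal R$ is a wheel with $K=2$ and two registers. Register $1$ has index set $\{1,\dots,12\}$, and register $2$ has all indices except $6,7$. In each register, each player holds a vector $\kappa\xi$. Here $\xi$ is the \emph{content} of the register, and $\kappa$ is the sum of that player's wheel coordinates over the index set.

The \emph{tips of the loop} are the tips of the wheel, with any contents $\xi^1,\xi^2$ in the cube, subject to $(\xi^1,\xi^2)\in\mathcal R$ on line $10$ and $(\xi^2,\xi^1)\in\mathcal R$ on line $3$. They form an elementary set. The \emph{start} $\iota(\xi_0)$ is corner $7$ with $\xi^1=\xi_0$.

Register $2$ vanishes at corner $7$ and register $1$ at corner $14$, so a new content can be chosen at those corners. Hence $\iota(\xi_0)$ leads into the tips whenever there is an infinite sequence $\xi_0,\xi_1,\dots$ with consecutive pairs in $\mathcal R$. The following converse is proved in the Appendix.

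\begin{lemma}\label{lem:loop}
Let $j\ge0$ and $\lambda=C2^{20j}$, for a large enough constant $C$, and let $0<\eta\le\lambda^{-3}$. Suppose that a process starts within $\eta$ of $\iota(\xi_0)$ and ends at expected distance at most $\eta$ from the tips. Then with probability at least $2^{-14j-5}$ there are $\xi_1,\dots,\xi_{2j+1}$ such that:
\begin{itemize}
\item Each pair $(\xi_i,\xi_{i+1})$, $0\le i\le2j$, is within $O(\lambda^2\eta)$ of $\mathcal R$;
\item The process ends within $O(\lambda^2\eta)$ of the tip of line $10$ with contents $\xi_{2j},\xi_{2j+1}$.
\end{itemize}
\end{lemma}

\subsection{Gates}
A gate keeps new coordinates at zero until the old ones have reached a prescribed set. Its construction is given in the Appendix.

\begin{lemma}\label{lem:gate}
Let $\Xi$ be an elementary set of pairs $(z,\omega)$, where $z=(a,b)$. One can add coordinates to $z$, including a scalar $x$ and a vector $\alpha$ of Alice, a scalar $y$ and a vector $\beta$ of Bob, and a \emph{payload} $e=(e^A,e^B)$ of any chosen dimension, so that the following holds. There are \emph{open states}, each having data $(z,\omega)\in\Xi$, an arbitrary payload, $x,y=\pm1$, $\alpha=x\omega$ and $\beta=y\omega$. There is a nonnegative bi-convex function $\Gamma$, Lipschitz on bounded sets, and a function $\chi$ which is the largest absolute value among certain new coordinates. Moreover:
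\begin{enumerate}
\item Open states have $\Gamma=0$ and $\chi=1$. For each $(z,\omega)\in\Xi$, the point $(z,0)$ leads into the open states with this data and payload $0$. The players can then move the payload freely.
\item $\chi\le1+\Gamma$, and $|e|\lesssim\Gamma/(1-\chi)$ whenever $\chi<1$.
\item If $\chi\ge1/2$, there are signs $\sigma_1,\sigma_2$ and a point $(z^*,\omega^*)\in\Xi$ such that
\[|x-\sigma_1|+|y-\sigma_2|+|z-z^*|+|\sigma_1\alpha-\omega^*|+|\sigma_2\beta-\omega^*|\lesssim\Gamma.\]
\item The open states with payload $0$ form an elementary set. All other open states are obtained from them by adding the payload to one of finitely many blocks of coordinates, fixed on each polynomial piece.
\end{enumerate}
Here $y$ and $e$ are sums of new coordinates.
\end{lemma}

\section{Multiplying the Number of Rounds}\label{sec:multiply}
Fix an integer $M\ge4$. The \emph{scale} $s$ ranges over $1/2,1/4,1/8,\dots$, and
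\[J=s^M,\qquad K=J^{-2},\qquad\delta=K^{-3},\qquad\mathcal G_s=s\Z\cap[-1,1].\]
A quantity is \emph{negligible} if it is smaller than every power of $s$ as $s\to0$. We measure errors with the convex function
\[h(x)=x^2\quad(0\le x\le\delta),\qquad h(x)=2\delta x-\delta^2\quad(x\ge\delta).\]
It satisfies $h(x)\le\min(x^2,2\delta x)$, $h(x)\ge\delta x$ for $x\ge\delta$, and $h(\lambda x)\le\lambda^2h(x)$ for $\lambda\ge1$.

\begin{definition}[Admissible families]
A family of sets $T(s)\subset[-\frac14,\frac14]^d\times[-\frac14,\frac14]^d$ is \emph{admissible} if:
\begin{itemize}
\item $T(s)$ is the union of the sets $g(s,\mathcal G_s^N)$ over a fixed finite list of rational polynomial maps $g$, each having an entry identically equal to $1/4$ or to $-1/4$;
\item The origin leads into $T(s)$;
\item In each of its projections $T^A,T^B$, distinct points are at least $s/4$ apart;
\item A fixed bilinear map $Q$ vanishes on $T(s)$ and has $|Q|\ge s/16$ on the rest of $T^A\times T^B$.
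\end{itemize}
\end{definition}

\begin{definition}[Hardness]
A set $T$ is \emph{$(G,R)$-hard} if every process that starts at $0$, stays in $[-1,1]^{2d}$, and has an endpoint $D$ with
\[\E\,h(\dist(D,T\cup\{0\}))\le G,\qquad\Pr[\dist(D,T)\le1/100]\ge1/100,\]
makes at least $R$ switches in expectation.
\end{definition}

\begin{theorem}\label{thm:multiply}
For all $M\ge4$ and $n\ge0$ there is an admissible family $T_n$ such that, for all small enough $s$, the set $T_n(s)$ is $(G_n,R_n)$-hard, where
\[G_n=K^{-16}(s^{12}/K)^n,\qquad R_n=(sK/1000)^n/100.\]
\end{theorem}

For $n=0$ take $T_0=\{\pm1/4\}^2$ and $Q=0$. Both players have to move in order to approach this set, which takes a switch. The rest of the section passes from $T=T_n(s)$ to $T_{n+1}(s)$.

\subsection{Construction}
Take a wheel with parameter $K$ and three vectors $w,U,V\in\R^d\times\R^d$, whose halves are marked by their owners $A,B$. The vector $w$ accumulates the displacements of all laps, while $U$ and $V$ record those of the current lap. Put
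\[I_0=\{1,\dots,11\},\qquad I_1=\{10,\dots,14,1,2,3\},\qquad I_2=\{6,7\}.\]
Let $\kappa^A_k$ and $\kappa^B_k$ be the sums of Alice's and Bob's wheel coordinates over $I_k$. Alice owns further vectors $\theta_1^A,\theta_2^A,o^A$, which are meant to satisfy
\begin{equation}\label{eq:aux}
\theta^A_k=\kappa^A_kw^B\quad(k=1,2),\qquad o^A=w^B/J-\kappa^A_0(U^B+V^B).
\end{equation}
Bob owns vectors defined in the same way with $A$ and $B$ exchanged.

A \emph{configuration} consists of a point $p\in\Z^{2d}$ of the form $Jp=\sum_{i=0}^{M-1}s^ic_i$ with $c_i\in\mathcal G_s^{2d}$, a point $U^\circ\in T$, and a vector $V^\circ$ with $U^\circ+V^\circ\in\{-1,0,1\}^{2d}$. Every integer point with $|Jp|\le1$ has this form. A configuration extends the lines of the wheel through \eqref{eq:aux} and the following table.
\[
\begin{array}{c|ccc}
\text{lines}&w/J&U&V\\\hline
14,1,2,3,4&p&0&0\\
5,6,7,8&p+U^\circ&U^\circ&0\\
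9,10,11&p+U^\circ+V^\circ&U^\circ&V^\circ
\end{array}
\]
Lines $12$ and $13$ have the same $w$ as line $11$, and they erase $U,V$. On line $12$, Alice's halves of $U^\circ,V^\circ$ are multiplied by the line parameter $u$. On line $13$, her halves are zero and Bob's are multiplied by $u$. On each line, one player's coordinates are affine in $u$ and the other's are constant. For lines $12$ and $13$ this uses $12,13\notin I_0$.

The \emph{initial point} is corner $3$ with $w=0$. The \emph{final points} are all tips, together with corner $3$ when some entry of $w$ equals $\pm1$. The following procedure leads from the initial point into the final points.
\begin{enumerate}
\item The players move around the wheel, stopping at any final point.
\item At corner $5$ they lead $U$ from $0$ into $T$, making the same moves in $w/J$.
\item At corner $9$ they round $w/J$ to adjacent integers without bias, making the same moves in $V$.
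\end{enumerate}
At corners $5$ and $9$ both players have $\kappa_0=1$ and $\kappa_1=\kappa_2=0$, so these moves preserve \eqref{eq:aux}.

Translate the initial point to the origin, divide $w$ by $16$, and divide all other coordinates by $16K$. The final points now have norm at most $1/4$. They are given by finitely many polynomial maps in $s$ and a vector $c$ with entries in $\mathcal G_s$. Call the vector consisting of $1$, $c$ and the indicator vector of the map a \emph{code} of the point. To obtain $T_{n+1}(s)$, let each player append $\pm1/4$ times the same code, with all choices of code and signs allowed.

Two more moves lead into this set, and the codes separate its projections. If $\alpha,\beta$ are the appended vectors and $\alpha_0,\beta_0$ their first entries, then $\alpha_0\beta-\beta_0\alpha$ serves as the new bilinear map. Thus $T_{n+1}$ is admissible.

\subsection{Analysis}
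Consider a process that meets the conditions in the definition of hardness for $T_{n+1}(s)$ and $G_{n+1}$. Let $z^*$ be a point of $T_{n+1}(s)\cup\{0\}$ nearest to its endpoint, and let $\Delta$ be the distance. Then $\Pr[z^*\ne0]\ge1/100$. We discard the codes and undo the scaling. At the end, $w$ is within $O(\Delta)$ of its value at $z^*$, and all other coordinates are within $O(K\Delta)$.

For $i\in I_0$, let $\rho_i=0$ if $i\le3$ and $\rho_i=1/4$ otherwise. Let $\rho_i'=0$ if $i\le7$ and $\rho'_i=2$ otherwise. Define $\Psi$ as the maximum of $\Psi_0$, of $|Q(U)|$, of
\begin{gather*}
J^{-1}|\theta^A_k-\kappa^A_kw^B|\quad(k=1,2),\qquad|o^A-w^B/J+\kappa_0^A(U^B+V^B)|,\\
|m_i|(|U^B|-\rho_i)_+,\qquad|m_i|(|V^B|-\rho'_i)_+\qquad(i\in I_0\text{ odd}),
\end{gather*}
and of the same terms with the players exchanged and $i$ even. Here $Q$ is the bilinear map of $T$. The function $\Psi$ is bi-convex and vanishes at the initial and final points. Since $w=O(1)$ and all other coordinates are $O(K)$,
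\begin{equation}\label{eq:psi}
\Psi_{\rm end}\lesssim K^2\Delta.
\end{equation}

Suppose that $\Psi\le s^6$ and the wheel is within $O(s^3)$ of lines $2,\dots,10$. Then each player has $\kappa_0=1+O(s^3)$, and has a wheel coordinate of value at least $1/3$ with index in $I_0$. Consequently
\begin{equation}\label{eq:anchor}
|U|,|V|=O(1),\qquad w/J-U-V=(o^B,o^A)+O(s^3).
\end{equation}
Corresponding halves of the two sides have opposite owners, so Lemma~\ref{lem:copy} applies with $\kappa=\kappa'=1$.

\subsubsection{Laps}
Apply Lemma~\ref{lem:wheel} with $\zeta=K^{-4}$. Follow successive steps until one retreats, $\Psi$ reaches $\zeta$, the process ends, or $sK$ laps of $14$ steps are complete. We call this period the \emph{regular phase}.

\begin{claim}\label{clm:laps}
With probability at least $1/150$, the regular phase completes $sK$ laps.
\end{claim}
\begin{proof}
Since $h(\Delta)\gtrsim\delta\Delta^2$, we have $\E\Delta\lesssim K^{-7}$. By \eqref{eq:psi} and Doob's inequality, with probability $1-o(1)$ the function $\Psi$ stays below $\zeta$ and $\Delta\le K^{-6}$. By Lemma~\ref{lem:wheel}, the probability of retreating or ending near a tip within $14sK$ steps is $O(s)$.

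Each step changes $w$ by $O(J^2)$ in mean square. For steps $3,\dots,10$ this follows from \eqref{eq:anchor} and Lemma~\ref{lem:copy}. In the other steps both $\kappa_1^A$ and $\kappa_1^B$ lie in $[1/2,2]$. There we apply Lemma~\ref{lem:copy} to $\theta_1^A/\kappa_1^A$ and $w^B$, and to the symmetric pair. Thus $\E|w|^2\lesssim sKJ^2=s$ at the end of the regular phase. The probability that it ends near a corner with $|w|\ge1$ is therefore $O(s)$.

The only other way to stop early is to end with $z^*=0$, which has probability at most $99/100$.
\end{proof}

\subsubsection{Windows}
Each lap begun in the regular phase opens a \emph{window} at its corner $3$. Let $D_t$ be the change in $w/J$ since the opening. The window closes when the first of the following events occurs:
\begin{enumerate}
\item[(W1)] $m_7=1/2$, in which case we call the window \emph{complete};
\item[(W2)] $m_1=1/2$;
\item[(W3)] The process ends;
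\item[(W4)] $\Psi=s^6$;
\item[(W5)] $|D_t-U_t|=s^2$.
\end{enumerate}
The windows are disjoint, and the last one may outlast the regular phase. During a window, the wheel stays within $O(s^3)$ of lines $3,4,5$, the part $u\le1/2$ of line $2$, or the part $u\ge1/2$ of line $6$. Hence $|U|\le1/4+O(s^6)$ and $V=O(s^6)$, and $D_t$ stays in the unit cube. At the opening $U=O(s^6)$. So by \eqref{eq:anchor} and Lemma~\ref{lem:copy}, the probability of (W5) is negligible.

Let $\mathcal V_1=\Z^{2d}$ and $\mathcal V_2=\Z^{2d}+T^A\times T^B$. Let $e_0$ be the distance from $w/J$ to $\mathcal V_1$ at the opening. At the closing, let $e_1$ be its distance to $\mathcal V_2$ in case (W1) and to $\mathcal V_1$ in case (W2). Put $e_1=\Delta/J$ in case (W3) and $e_1=0$ otherwise.

We will charge all errors to $\Lambda=K^2s^{-6}h(\Delta)$. The properties of $h$ give
\begin{equation}\label{eq:charge1}
K\,h(\Delta/J)\le\Lambda,\qquad K\delta\cdot\mathbf 1[\Delta>s^2/K]\le\Lambda.
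\end{equation}
If $\Psi_{\rm end}>s^6/2$, then $\Delta\ge\delta$ by \eqref{eq:psi}. So the submartingale $\delta s^{-6}(\Psi-s^6/2)_+$ has final value $O(\Lambda)$. For any stopping time $\tau$, and any event $E$ known at $\tau$ on which $\Psi_\tau\ge s^6$, we get
\begin{equation}\label{eq:charge2}
\E[\delta s^{-6}\Psi_\tau\mathbf 1_E]\lesssim\E[\Lambda\mathbf 1_E].
\end{equation}

\begin{claim}[Spot checks]\label{clm:spot}
Up to a negligible term, $\E\sum_{\rm windows}(h(e_0)+h(e_1))\lesssim\E\Lambda$.
\end{claim}
\begin{proof}
Case (W3) occurs at most once and is covered by \eqref{eq:charge1}. Consider an opening, or a closing of type (W1) or (W2), and let $\mathcal V_k$ be the relevant set. At this time $\kappa_k^A,\kappa_k^B\ge1/4$. The set $\mathcal V_k$ is a product, so we can treat the halves of $w$ separately. By symmetry we treat $w^B$.

Let $v$ be a point of Bob's projection of $\mathcal V_k$ nearest to $w^B/J$. Put $\kappa=\kappa^A_k$ and $\varphi=h(|w^B/J-v|)$. The function $(\kappa-1/8)_+\varphi$ is bi-convex, and its present value is at least $\varphi/8$. Run it until one of the following happens. Throughout this run $\varphi\lesssim\delta$.
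\begin{itemize}
\item \emph{$\kappa$ falls to $1/8$.} The contribution is zero.
\item \emph{$\Psi$ reaches $s^6\max(1,\kappa)$.} The value is $O(\delta\kappa)$, and \eqref{eq:charge2} charges it to $\Lambda$ on this event.
\item \emph{$w^B/J$ moves by $s^2$.} During the run $|\theta_k^A/\kappa-w^B|\le8Js^6$. By Lemma~\ref{lem:copy}, this event has negligible probability even after weighting by $\kappa$.
\item \emph{The process ends.} Here $\kappa\lesssim K$. If $\Delta>s^2/K$, the value is $O(\Lambda)$ by \eqref{eq:charge1}. Otherwise $\kappa$ is positive at $z^*$, so the construction places $w/J$ in $\mathcal V_k$ at $z^*$. Bob's half of that point is within $2s^2$ of the starting value of $w^B/J$. By separation it equals $v$. So $\varphi\lesssim h(\Delta/J)$, and the value is again $O(\Lambda)$.
\end{itemize}
A run can stop in the second or fourth way only if it belongs to the last window. Indeed, if another window opens, the regular phase has passed corner $5$, where $\kappa_1^A,\kappa_1^B$ are nearly zero, and corner $9$, where $\kappa_2^A,\kappa_2^B$ are nearly zero. So $\Lambda$ is charged a bounded number of times on each sample path.
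\end{proof}

Let $D$ be the value of $D_t$ at the closing. Let $\ell=\dist(D,T)$ if the window is complete, and $\ell=\dist(D,T\cup\{0\})$ otherwise.

\begin{claim}\label{clm:windows}
Up to a negligible term, $\E\sum_{\rm windows}h(\ell)\lesssim K^2s^{-10}G_{n+1}$.
\end{claim}
\begin{proof}
Always $\ell=O(1)$, so $h(\ell)\lesssim\delta$. Case (W4), and case (W3) with $\Delta>s^2/K$, occur only in the last window. They contribute $O(\E\Lambda)$ by \eqref{eq:charge1} and \eqref{eq:charge2}. Case (W5) is negligible.

In the remaining cases we show that $\ell\lesssim s^{-2}(e_0+e_1)$, and then Claim~\ref{clm:spot} finishes the proof. We may assume $e_0+e_1\le s^2$. In each case
\[D=q+U^*+O(e_0+e_1),\qquad q\in\Z^{2d}.\]
Here $U^*\in T^A\times T^B$ in case (W1), and $U^*=0$ in case (W2). In case (W3), $z^*$ lies on one of lines $3,\dots,6$, so $U^*\in T\cup\{0\}$. Since $|D-U|\le s^2$ and $|U|,|U^*|\le1/4+o(1)$, we have $q=0$. This settles (W2) and (W3). In case (W1) we also have $U^*=U+O(s^2)$ and $|Q(U)|\le s^6$. Hence $|Q(U^*)|<s/16$, and $U^*\in T$.
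\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multiply}]
Apart from (W5), the window of a completed lap is complete. By Claim~\ref{clm:laps}, at least $sK/150$ windows open in expectation. At most $2$ are incomplete in expectation.

Condition each window on the past at its opening. The expected number of windows whose conditional probability of being complete is below $1/2$ is at most $4$. By Claim~\ref{clm:windows}, the expected number whose conditional mean of $h(\ell)$ exceeds $G_n$ is
\[O(K^2s^{-10}G_{n+1}/G_n)=O(s^2K).\]
This leaves at least $sK/1000$ windows in expectation. In each of them
\[\Pr[\dist(D,T)\le1/100]\ge1/2-100G_n/\delta\ge1/100,\]
so the hardness of $T$ applies to the process $D_t$. The windows are disjoint, and the expected number of switches is therefore at least $(sK/1000)R_n=R_{n+1}$.
\end{proof}

\section{One Target for All Scales}\label{sec:finite}
\subsection{An elementary target}
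We now use one loop to choose the scale, and another to test membership in $\mathcal G_s$.

\begin{theorem}\label{thm:elementary}
For every $\epsilon>0$ there is an elementary set $\mathcal A$ such that the origin leads into $\mathcal A$ and $\gap_{\mathcal A}(r)\gtrsim r^{-1-\epsilon}$.
\end{theorem}
\begin{proof}
Fix $M$ and $n$. Assemble the following parts, with the starting point translated to the origin.
\begin{enumerate}
\item A loop for $\{(\xi,\xi/2):0\le\xi\le1/2\}$, started at $\xi_0=1/2$.
\item A first gate. Its data are a tip of this loop and a number $s'\in[0,1/2]$, which must equal $\xi^1$ if the tip is on line $10$. Its payload $e$ lies in the space of $T_n$.
\item A second gate, on all the preceding coordinates. Its data are $\omega=(s',c)$ with $c\in[-1,1]^N$, and an open state of the first gate with number $s'$ and payload $g(s',c)$, where $g$ is one of the maps defining $T_n$.
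\item A loop, with start $\iota(s',c)$, for the relation consisting of the pairs
\begin{align*}
&((s',c),(2s',2c-q))&&\text{with }s'\in[0,1/2],\ c\in[-1,1]^N,\ q\in\{-1,0,1\}^N,\\
&((1,c),(1,c))&&\text{with }c\in\{-1,0,1\}^N.
\end{align*}
\end{enumerate}
Let $\mathcal A$ consist of the open states of the second gate whose payload, added to $\iota(s',c)$, is a tip of the second loop. This set is elementary. To reach it, the players run the first loop and open the first gate with $s'$ a power of $1/2$. They lead $e$ into $T_n(s')$, open the second gate with $c\in\mathcal G_{s'}^N$, and run the second loop.

Let $s=2^{-k}$ be small, with $k=2j+1$, and write $T=T_n(s)$. We show that a process with $F_0=\E\dist(Z_{\rm end},\mathcal A)^2\le s^{130}G_n$ and at most $r$ switches has $r\ge R_n$.

\emph{Finding scale $s$.} Let $\tau_*$ be the first time that $F_t\ge s^{40}$. It occurs with probability at most $s^{90}G_n$. Before it, both gates have $\Gamma\lesssim s^{20}$ and $|e|\le1/4+O(s^{20})$, by \eqref{eq:F}. Let $\tau_1$ be the first time that the first gate has $\chi=1-s^{10}$. Let $\tau_2$ be the first time that the second gate has $\chi=1/2$. Unless $\tau_*$ comes first, both times occur. They occur in this order, because $|e|\lesssim s^{10}$ up to $\tau_1$, whereas $|e|\ge1/4-o(1)$ at $\tau_2$.

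Let $\tau_0$ be the first time after $\tau_1$ that the first gate returns to $\chi=1/2$. Since $\chi\le1+O(s^{20})$, this happens before $\tau_*$ with probability $O(s^{10})$. Until then the signs of the first gate are constant, and $S=\sigma_1\alpha$ is within $O(s^{20})$ of $\sigma_2\beta$. By Lemma~\ref{lem:copy}, the probability that $S$ moves by $s/100$ in this period is negligible.

Lemma~\ref{lem:loop}, applied to the first loop, shows that with probability $\Omega(s^7)$ the process ends near a state with $s'=s+o(s)$. Consequently the event
\[E=\{\tau_1\text{ precedes }\tau_*,\text{ and }|S_{\tau_1}-s|\le s/50\}\]
has probability $\Omega(s^7)$. On $E$, follow the payload $e$ from $\tau_1$ until $\tau_2$, $\tau_0$, $\tau_*$, or the time when $S$ has moved by $s/100$, whichever is first. Let $D$ be its displacement. Put $\ell=\dist(D,T)$ if $\tau_2$ is first, and $\ell=\dist(D,T\cup\{0\})$ otherwise.

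\emph{Testing the lattice.} Suppose that $\tau_2$ is first, and write $F=F_{\tau_2}$. Lemma~\ref{lem:gate} gives $(s',c)$ with $|s'-s|\le s/10$ and $|e-g(s',c)|\lesssim\sqrt F$. Fix the signs $\sigma_1,\sigma_2$ of the second gate at this time. Add to its payload Alice's part of $\iota(\sigma_1\alpha)$ and Bob's part of $\iota(\sigma_2\beta)$. This gives a process starting within $O(\sqrt F)$ of $\iota(s',c)$. The gate's coordinates $x,y$ are martingales that are now within $O(\sqrt F)$ of $\sigma_1,\sigma_2$. So the point of $\mathcal A$ nearest to the endpoint has different signs with probability $O(\sqrt F)$. The new process thus ends at expected distance $O(\sqrt F)$ from the tips.

Apply Lemma~\ref{lem:loop} with $k$ in place of $j$, so that $\lambda\asymp s^{-20}$. If its bound on $\eta$ holds, we obtain a sequence following the relation up to errors $O(s^{-40}\sqrt F)$, which are also $O(s^{20})$. The first $k$ transitions must be doublings, and the next must be of the second kind. So $(s',c)$ is within $O(s^{-40}\sqrt F)$ of $\{s\}\times\mathcal G_s^N$. If the bound on $\eta$ fails, then $\sqrt F\gtrsim s^{60}$. In both cases
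\[\dist(e,T)\lesssim s^{-60}\sqrt F.\]

\emph{Applying hardness.} By Lemma~\ref{lem:gate}, $|e|\lesssim s^{-10}\sqrt{F_t}$ at $t=\tau_1$ and at $t=\tau_0$. Since $F_t$ is a martingale, $\E[\ell^2\mathbf 1_E]\lesssim s^{10}G_n$. Also, the probability that $E$ holds and $\tau_2$ is not first is $O(s^{10})$. By Markov's inequality there is a past at $\tau_1$, in $E$, given which $\E\ell^2\le G_n$ and $\tau_2$ is first with probability at least $1/2$. Theorem~\ref{thm:multiply} now gives $r\ge R_n$.

For large $r$, take the largest scale $s=2^{-2j-1}$ with $R_n>r$. Then $s^{-(2M-1)n}\lesssim r$, and
\[\gap_{\mathcal A}(r)\ge s^{130}G_n\gtrsim r^{-\nu},\qquad\nu=\frac{2M(n+16)+12n+130}{(2M-1)n}.\]
For large enough $M=n$ we have $\nu\le1+\epsilon$. Small $r$ are covered by monotonicity.
\end{proof}

\subsection{A finite target}
\begin{theorem}\label{thm:finite}
Suppose that the origin leads into an elementary set $\mathcal A$. Then there is a finite set $\mathcal K$ of rational points, in a larger space, such that the origin leads into $\mathcal K$ and $\gap_{\mathcal K}(r)\gtrsim\gap_{\mathcal A}(r)$.
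\end{theorem}
\begin{proof}
Attach a gate with data set $\mathcal A$. As described in the Appendix, its function $\Gamma$ consists of flag terms, range terms, and bi-affine data equations $q(a',b')=0$. Here $(a',b')$ denotes all coordinates outside the payload. We relax the data equations so that they can be satisfied on a finite set.

Let $q_0$ be the bilinear map with $q_0((1,a'),(1,b'))=q(a',b')$. \emph{Block} $0$ is the pair $((1,a'),(1,b'))$ plus an offset stored in the payload, and its value is given by $q_0$. \emph{Blocks} $1$ and $2$ are stored in the payload. In each, Alice has a scalar $\kappa$ and a vector $\theta$, Bob has $\kappa'$ and $\theta'$, and the value is $\kappa'\theta+\kappa\theta'$. Such a block is \emph{ready} if $\kappa,\kappa'=\pm1$ and $\theta=\theta'=0$. Let $\tilde q$ be the sum of the three values. It is bi-affine and equals $q$ when the payload is zero. Let $\tilde\Gamma$ be $\Gamma$ with $q$ replaced by $\tilde q$.

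The players reach $\mathcal A$, open the gate, and make block $1$ ready with two moves. They then repeat the following cycle, which preserves $\tilde q=0$. Write $N$ for the ready block and $O$ for the other two together. Let $P$ be the value of $O$ in which the spare block among $1,2$ has $\kappa=\kappa'=1$, and all else is zero.
\begin{enumerate}
\item Each player rounds their part of $O$ without bias to a fine rational grid containing the integers, and compensates in their vector of $N$. The grid is fine enough that $|\theta|,|\theta'|\le1$ in $N$. In the first cycle, it is $(a',b')$ itself that is rounded. All later moves are in the payload.
\item Alice moves from $(O^A,N^A)$ to $(2O^A,(0,\theta^*))$ or $(0,2N^A-(0,\theta^*))$ with equal probability. The vector $\theta^*$ is the one that makes $\tilde q=0$, and it ranges over a finite set. After the first outcome, Bob rounds $\theta'$ and they stop.
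\item Bob moves to $(2O^B-P^B,0)$ or $(P^B,2N^B)$ with equal probability. After the first outcome, Alice rounds $N^A$ and they stop.
\item Alice moves to $(-P^A,0)$ or $(P^A,2N^A)$ with equal probability. After the first outcome, Bob rounds $N^B$ and they stop.
\end{enumerate}
At each stop, the coordinates rounded last have coefficient zero in $\tilde q$. With probability $1/8$ the players continue. Then the spare block is ready, and $N$ has value $0$ and entries of size at most $12$. So one grid serves for all cycles, and the stopping points form a finite rational set $\mathcal K$. Rounding leaves the flags unchanged and preserves the ranges, so $\tilde\Gamma=0$ on $\mathcal K$.

Conversely, stop any process when the gate first has $\chi=1/2$. The payload is then $O(\tilde\Gamma)$, since that bound uses only the flag terms. Hence $\Gamma\lesssim\tilde\Gamma$. By Lemma~\ref{lem:gate} and \eqref{eq:F}, the original coordinates are within $O(\sqrt{F_t})$ of $\mathcal A$. If $\chi$ never reaches $1/2$, the endpoint is at distance at least $1/2$ from $\mathcal K$, and the same bound holds at the end. Squaring and taking expectations completes the proof.
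\end{proof}

\section{Slow Convergence for a Boolean Function}\label{sec:function}
\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are finite alphabets $\mathcal X,\mathcal Y$, a total function $f:\mathcal X\times\mathcal Y\to\{0,1\}$, a rational prior $\mu$ supported inside $f^{-1}(1)$, and a constant $c>0$, such that for every $r\ge1$,
\[IC^r_\mu(f)\ge IC_\mu(f)+c\,r^{-1-\epsilon}.\]
\end{theorem}
\begin{proof}
Take the set $\mathcal K$ given by Theorems~\ref{thm:elementary} and~\ref{thm:finite}. Identify each player's space, by a rational affine map, with the affine hull of a probability simplex. We do this so that the origin becomes the uniform distribution and the points $(a_i,b_i)$ of $\mathcal K$, $1\le i\le L$, become pairs of strictly positive distributions. Let $x$ and $y$ index their entries.

Set $b_0\equiv a_{L+1}\equiv1$, and choose a positive integer $C$ such that all the numbers
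\[A_j(y)=C\,\frac{b_j(y)}{b_{j-1}(y)},\qquad B_k(x)=C\,\frac{a_k(x)}{a_{k+1}(x)}\qquad(1\le j,k\le L)\]
are integers. Let $D$ be a common multiple of them, and let $p\ge D$ be prime.

\emph{The function and the prior.} Alice's input is $X=(x,u,\rho,\hat v)$ and Bob's is $Y=(y,v,\rho',\hat u)$. The vectors $u,v,\hat u,\hat v$ lie in $\{0,\dots,D-1\}^L$. The vectors $\rho,\rho'$ have an entry in $\mathbb F_p$ for each pair $j>k$. Define
\[f(X,Y)=1\iff\rho_{jk}+\rho'_{jk}=u_jv_k\pmod p\quad\text{for all }j>k.\]
Under $\mu$, the variables $x,y,u,v,\rho$ are independent and uniform, $\rho'$ is determined by $f=1$, and the players have the side information
\[\hat u_j=\lfloor u_j/A_j(y)\rfloor,\qquad\hat v_k=\lfloor v_k/B_k(x)\rfloor.\]
Given $W=(u,v,\rho)$, the inputs are independent and are equivalent to the uniform variables $x$ and $y$. So, given $W$ and the public coins, the posteriors of $x$ and $y$ in an $r$-round protocol make $r$ moves from the origin. Let $a,b$ be the final posteriors.

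\emph{Lower bound.} The inputs that can produce a given transcript form a rectangle. If the transcript has positive probability under $\mu$, then $f=1$ on this rectangle. For $j>k$, two rows and two columns of it satisfy $(u_j-u'_j)(v_k-v'_k)=0$ in $\mathbb F_p$. So $u_j$ or $v_k$ is constant on the rectangle. It follows that there is an index $i=i(\Pi)\in\{1,\dots,L\}$ such that the transcript determines $u_j$ for all $j>i$, and $v_k$ for all $k<i$.

Given $Y$ and $\Pi$, at most $\prod_{j\le i}A_j(y)=C^ib_i(y)$ values of $u$ remain. Given $Y$, the input $X$ is equivalent to $(u,x)$, and $(u,Y)$ is equivalent to $(W,y)$. Using the same argument for Bob's input, we get
\begin{align*}
H(X|Y\Pi)&=H(u|Y\Pi)+H(x|W\Pi)\le\E[\,i\log C+\log b_i(y)+H(a)\,],\\
H(Y|X\Pi)&=H(v|X\Pi)+H(y|W\Pi)\le\E[\,(L+1-i)\log C+\log a_i(x)+H(b)\,].
\end{align*}
Put $I^*=H(X|Y)+H(Y|X)-(L+1)\log C$. Adding the two bounds gives
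\begin{equation}\label{eq:IC}
IC_\mu(\pi)\ge I^*+\E[D_{\rm KL}(a\|a_i)+D_{\rm KL}(b\|b_i)].
\end{equation}
By Pinsker's inequality, $IC_\mu^r(f)-I^*\gtrsim\gap_{\mathcal K}(r)\gtrsim r^{-1-\epsilon}$.

\emph{Upper bound.} It remains to show that $IC_\mu(f)\le I^*$. Consider the following protocol.
\begin{enumerate}
\item Using only $x$ and $y$, the players make the first $t$ moves of a sequence leading the origin into $\mathcal K$. For a move that takes $a$ to $a'$ with probability $q$, Alice sends the corresponding message with probability $qa'(x)/a(x)$, and Bob acts likewise. If they reach $(a_i,b_i)$, they use the index $i$. Otherwise they use $i=1$.
\item Alice announces $u_j$ for $j>i$, and Bob announces $v_k$ for $k<i$.
\item For each pair $j>k$ with $j>i$, Alice announces $\rho_{jk}$ and Bob checks the equation. Every other pair has $k<i$. For these, Bob announces $\rho'_{jk}$ and Alice checks. They announce the results.
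\end{enumerate}
This computes $f$ on all inputs. Under $\mu$ all checks pass, so the last two steps send a function of $W$ and $i$. Given $Y$ they reveal exactly the $u_j$ with $j>i$, and given $X$ exactly the $v_k$ with $k<i$. Thus \eqref{eq:IC} holds with equality. The divergences are bounded, and vanish with probability tending to $1$ as $t\to\infty$. Hence $IC_\mu(f)=I^*$.
\end{proof}

The exponent cannot be improved, and the lower bound carries over to many copies. Both statements are proved in the Appendix.

\begin{theorem}\label{thm:upper}
For every function $f$ on finite alphabets and every prior $\mu$, we have $IC^r_\mu(f)\le IC_\mu(f)+O(\log r/r)$ for $r\ge2$. The constant depends on the alphabets.
\end{theorem}

\begin{corollary}\label{cor:amortized}
Take $f,\mu,c$ from Theorem~\ref{thm:main} and fix $r$. Let $\pi_n$ be $r$-round protocols that compute $f$ on $n$ input pairs, with worst-case error tending to $0$. Then the expected communication of $\pi_n$ under $\mu^{\otimes n}$ is at least $n(IC_\mu(f)+c\,r^{-1-\epsilon}-o(1))$.
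\end{corollary}

\section{Conclusion}
The inverse-square convergence of AND is not the general rule. Over fixed Boolean functions and priors, the infimum of the convergence exponents of zero-error information complexity is $1$. Prior-free compression costs only one additional round \cite{PT}, but coming within $\alpha$ of the best rate at a given joint type can require nearly $1/\alpha$ rounds.

Our function depends on $\epsilon$, and our prior is correlated and does not have full support. We have not shown that a single function attains exponent $1$. Nor have we treated priors with full support, or the maximum of the information cost over all priors.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:loop}]
Let $\theta,\theta'$ be the two players' vectors in a register, and $\kappa,\kappa'$ their sums of wheel coordinates. Let $\Psi$ be the maximum of $\Psi_0$ and of $|\kappa'\theta-\kappa\theta'|$ for both registers. It is bi-convex and vanishes at the tips. Put $\zeta=\lambda\eta\le\lambda^{-2}$. With probability $1-O(1/\lambda)$, both the running maximum of $\Psi$ and the final distance to the tips are below $\zeta$.

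Follow the steps of Lemma~\ref{lem:wheel}, with $\gamma=O(1/\lambda)$. In step $t$ the bounded martingale $m_{t-1}$ starts at $1+O(\gamma)$. It finishes at $O(\gamma)$ if the step advances, and at $2+O(\gamma)$ if the process ends near the tip. Every other outcome has probability $O(1/\lambda)$. So any event known at the start of a step is split equally between advancing and ending near the tip, up to $O(1/\lambda)$. The process therefore advances $14j+3$ times and then ends near the tip of line $10$ with probability $2^{-14j-4}-O(1/\lambda)$.

For register $1$, both $\kappa$ and $\kappa'$ lie in $[1/2,2]$ from the start of step $3$, or of the process, to the end of the next step $10$. The same holds for register $2$ from the start of step $10$ to the end of the next step $3$. By Lemma~\ref{lem:copy}, in each such period $\theta/\kappa$ moves by $O(\lambda\zeta)$, except with probability $O(1/\lambda)$. In the first period it starts within $O(\eta)$ of $\xi_0$. Let $\xi_1,\xi_2,\dots$ be its initial values in the later periods.

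Consecutive periods overlap in a step $10$ or a step $3$. Suppose that at the start of this step the pair of values is farther from $\mathcal R$ than a large multiple of $\lambda\zeta$. Then the process can end near the tip of that step only through one of the exceptional events above. By the equal splitting, such a pair has probability $O(1/\lambda)$. All exceptions together have probability $O((j+1)/\lambda)$, which is below $2^{-14j-5}$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Extend each $(z,\omega)\in\Xi$ to a vector $\xi$. It also lists the cube parameters, $0/1$ selectors for the polynomial piece, and the intermediate results of evaluating the polynomials. The extended vectors form an elementary set, defined by quadratic equations and by the bounds on the parameters. On bounded sets, the distance to it is at most a constant times the largest violation: clip the parameters, round the selectors, and recompute the other entries.

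Introduce a flag $x_\sigma$ for each string $\sigma$ of at most three signs. Alice owns it if the length is even, and Bob otherwise. For each string of four signs introduce a block $e_\sigma=(e_\sigma^A,e_\sigma^B)$. Put
\[x=x_\emptyset,\qquad y=x_++x_-,\qquad e=\sum_\sigma e_\sigma,\qquad\chi=\max_{|\sigma|=2}|x_\sigma|.\]
Give Alice a vector $\hat\alpha$ and Bob a vector $\hat\beta$, both indexed like $\xi$. Their $\omega$-parts are $\alpha$ and $\beta$. Let $\Gamma$ be the largest absolute value among the following terms.
\begin{itemize}
\item \emph{Flag terms:} $(1-\tau x_\sigma)x_{\sigma\tau}$ for $|\sigma|\le2$ and $\tau=\pm1$, and for $|\sigma|=4$,
\[(1-\sigma_4x_{\sigma_1\sigma_2\sigma_3})e_\sigma^A,\qquad(1-\sigma_3x_{\sigma_1\sigma_2})e^B_\sigma.\]
\item \emph{Range terms:} $(|\cdot|-1)_+$ of each flag and of each parameter entry of $\hat\alpha$.
\item \emph{Data equations:} $y\hat\alpha-x\hat\beta$, $\hat\alpha_b-xb$ and $\hat\beta_a-ya$, where the subscripts select the parts of $z$. For each defining quadratic, written as $B((1,\xi),(1,\xi))$ with $B$ bilinear, we also include $B((x,\hat\alpha),(y,\hat\beta))$.
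\end{itemize}
An open state has a string $\sigma$ of four signs. The flag of each proper prefix equals the next sign, and all other flags are zero. It has $\hat\alpha=\sigma_1\xi$ and $\hat\beta=\sigma_2\xi$, and only the block $e_\sigma$ may be nonzero. The players reach such a state by choosing four fair signs in turn. This proves items 1 and 4.

If $\chi<1$, the flag terms bound every $e_\sigma^B$ and every flag of length three by $\Gamma/(1-\chi)$. If this bound is at most $1/2$, they also give $|e_\sigma^A|\le2\Gamma$. Otherwise item 2 follows from boundedness.

For item 3 we may assume that $\Gamma$ is small. If $|x_{\sigma_1\sigma_2}|\ge1/2$, the flag terms give in turn $x_{\sigma_1}=\sigma_2+O(\Gamma)$, $x=\sigma_1+O(\Gamma)$ and $x_{-\sigma_1}=O(\Gamma)$. The data equations then show that $\sigma_1\hat\alpha$ and $\sigma_2\hat\beta$ agree, have $z$-part $z$, and satisfy the quadratic equations, all up to $O(\Gamma)$.
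\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We combine the value functions of \cite{MI} with smoothing in the manner of \cite{Kry}. For nonnegative vectors $a,b$, let $\Phi(a,b)$ be $H(X|Y)+H(Y|X)$, extended homogeneously and evaluated at the measure $\nu(x,y)=\mu(x,y)a(x)b(y)$. If a protocol reaches leaf $l$ with probability $a_l(x)b_l(y)$, its \emph{value} is $\sum_l\Phi(aa_l,bb_l)$, with products taken entrywise. Its information cost is $\Phi(1,1)$ minus its value at $(1,1)$.

Let $V(a,b)$ be the supremum of the values of protocols that are correct on $\operatorname{supp}a\times\operatorname{supp}b$. For $t\ge2$, let $A_t$ and $B_t$ be the suprema over $t$-round protocols begun by Alice and by Bob. These functions are nonnegative and homogeneous in each argument. The function $A_t$ is concave in $a$, because Alice can choose between two protocols in her first message. Likewise $B_t$ is concave in $b$. Also $A_{t+1}\ge B_t$ and $B_{t+1}\ge A_t$.

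Let $d_r$ be the supremum of $V-\min(A_r,B_r)$ over pairs of probability vectors. Let $\bar A,\bar B$ be the averages of $A_t,B_t$ over $r<t\le2r$. By telescoping, $|\bar A-\bar B|\le d_r/r$ on probability vectors.

Let $\xi$ have independent lognormal entries with mean $1$ and logarithmic variance $\gamma\le1$. Put $Sg(a,b)=\E g(a\xi,b)$. In the coordinates $\ln a(x)$ this is a Gaussian convolution. So for bounded $a$, the second derivative of $S(\bar B-\bar A)$ in a direction $v$ is $O(d_r/(r\gamma))\sum_x(v(x)/a(x))^2$. With $\eta=r^{-2}$ and a large constant $C$, the function
\[W(a,b)=S\bar B(a+\eta,b)+\frac{Cd_r}{r\gamma}\sum_x\ln(a(x)+\eta)\]
is therefore concave in each of the probability vectors $a,b$.

Along a protocol, the normalized vectors make moves, and the value is the expectation of $\Phi$ at the leaves. At a leaf, concavity and homogeneity of $A_2$ give
\[\bar B((a+\eta)\xi,b)\ge A_2((a+\eta)\xi,b)\ge A_2(a\xi,b)\ge\Phi(a\xi,b).\]
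Since $\Phi+2\sum\nu\log\nu$ is convex in $\nu$, we have $\E\Phi(a\xi,b)\ge\Phi(a,b)-O(\gamma)$. At the root, Jensen's inequality and the uniform continuity of conditional entropy give
\[S\bar B(a+\eta,b)\le\bar A(a+\eta,b)+O(d_r/r)\le A_{2r}(a,b)+O(\eta\log r+d_r/r).\]
As $W$ is a supermartingale along the protocol,
\[V-A_{2r}\lesssim\gamma+\eta\log r+\frac{d_r\log r}{r\gamma}.\]
The same bound holds for $B_{2r}$. Take $\gamma$ to be a large multiple of $\log r/r$. For large $r$ this yields $d_{2r}\le d_r/4+O(\log r/r)$, and hence $d_r=O(\log r/r)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amortized}]
The direct sum embedding of \cite{BR,Bra} places one input pair in a random coordinate and samples the other coordinates from $\mu$. It turns $\pi_n$ into a protocol for one pair with the same rounds, no larger worst-case error, and information cost under $\mu$ at most $1/n$ times the expected communication of $\pi_n$.

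Include the public coins in the first message. By Carath\'eodory's theorem, applied at each node from the root down, we may keep and reweight a bounded number of messages without changing the information cost or the output distribution on any input. The bound does not depend on $n$. These $r$-round protocols form a compact set, on which error and information cost are continuous. Every limit point computes $f$ with zero error, so its information cost is at least $IC^r_\mu(f)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
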